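# The complexity of global Nash equilibria in the noise-free sensor localization game

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the complexity of the non-convex game in which each sensor in the plane minimizes its own squared-range error. Computing a global ε-Nash equilibrium, with ε given in binary, is PLS-complete even if all distances are exact and every action set is the unit square. It is already PLS-hard to place each of the N sensors within c/N of some exact equilibrium, for an absolute constant c > 0. Both lower bounds also hold without constraints. If each sensor has its own rectangle, then, again with exact distances, computing an ε-stationary point is CLS-complete and computing an ε-second-order point is PLS-hard. The hard networks are non-generic, contain exponentially long edges, and are not required to be unit-disk graphs.**

## I. Introduction

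In a non-convex game, a global Nash equilibrium (NE) must resist every unilateral deviation, however large. Chen, Cao, Johansson, and Hong [1], building on [2], seek such equilibria for payoffs

$$J_i(x_i,\boldsymbol x_{-i})=\Psi_i(\Lambda_i(x_i,\boldsymbol x_{-i})),$$

where $\Psi_i$ is convex and $\Lambda_i$ is quadratic in $x_i$. Their main example is sensor localization, which is treated at length in [3]. The methods of [1]–[3] compute a stationary point of a complementary function and then test a duality relation. A successful test certifies a global NE. This leaves open whether any efficient method always reaches one.

Recovering the true positions is NP-hard [4]–[6], but this does not answer the question. An equilibrium need not be the true configuration, and an algorithm may return whichever equilibrium is easiest to find. Exact data might also be expected to help, since the minimum cost is then known to be zero. Indeed, when all distances are measured exactly and there are no anchors, raising the search dimension removes all spurious local minima [7]–[9].

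The natural yardsticks are the class PLS of local search problems [10] and the class CLS, which captures gradient descent [13]. Hardness for these classes is known for cuts [11], finite potential games [12], [16], quadratic programs [14], and second-order points of general smooth functions [15]. Those reductions choose the coefficients of the objective freely. In localization, every measurement has weight one, and exact distances must all fit one planar configuration. Moreover, a reduction must guarantee that this configuration exists without being able to find it, because it is itself an equilibrium. We know of no earlier hardness result for equilibria or stationary points of this game, even with noisy data.

This paper settles the question through three contributions.

- We design a planar network whose distances are exact because a given local search problem has a solution. Every equilibrium of the network, whether true or spurious, reveals such a solution (Construction 1).
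- We prove that computing a global ε-NE is PLS-complete for exact distances on the unit square, and that approaching an exact NE within $c/N$ is PLS-hard (Theorem 1). Under randomized reductions, finding an ε-NE stays hard when the distances determine the positions uniquely (Corollary 1).
- For individual rectangular action sets and exact distances, we prove that finding an ε-stationary point is CLS-complete and finding an ε-second-order point is PLS-hard (Theorem 2).

Section II states the game. Section III prepares two combinatorial tools. Section IV builds the network, and Section V analyzes its equilibria. Section VI treats stationary points, and Section VII concludes.

## II. Localization game formulation

The players are sensors $i\in\mathcal I=\{1,\dots,N\}$. Sensor $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^2$ to minimize

$$J_i(\boldsymbol x)=\sum_{j\in\mathcal N_s^i}\big(\|x_i-x_j\|^2-d_{ij}^2\big)^2+\sum_{k\in\mathcal N_a^i}\big(\|x_i-a_k\|^2-e_{ik}^2\big)^2. \tag{1}$$

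Here $\mathcal N_s^i$ and $\mathcal N_a^i$ are its neighboring sensors and anchors in an undirected graph, and $a_k$ is the known position of anchor $k$. This is the game of [3], and that of [1, Sec. VI] without the regularizer. Each expression in parentheses is the *residual* of an edge. The sum $\Phi$ of all squared residuals is an exact potential.

Anchor positions, squared distances, and tolerances are rationals written in binary. Each $\Omega_i$ is a rational axis-parallel rectangle unless stated otherwise. Different nodes may share a location. An instance is *noise-free* if $\Phi(\boldsymbol z)=0$ for some $\boldsymbol z\in\boldsymbol\Omega=\prod_i\Omega_i$. Hardness for noise-free instances means that the reduction produces only such instances.

*Definition 1:* A profile $\boldsymbol x\in\boldsymbol\Omega$ is a (global) ε-NE if $J_i(\boldsymbol x)\le J_i(x_i',\boldsymbol x_{-i})+\varepsilon$ for all $i\in\mathcal I$ and $x_i'\in\Omega_i$. It is an exact NE if $\varepsilon=0$.

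*Definition 2:* A point of a box is ε-*stationary* for a function if each partial derivative is at most $\varepsilon$ unless its coordinate is at the lower bound, and at least $-\varepsilon$ unless its coordinate is at the upper bound. It is an ε-*second-order point* if, in addition, the Hessian restricted to the coordinates strictly between their bounds is $\succeq-\varepsilon I$. For the game, the function is $\Phi$.

*Remark 1:* Spurious equilibria occur even for generic positions. Take three distinct collinear anchors and two sensors off their line, inside a large square, and measure all distances. The mirror image of the true profile is an isolated zero of $\Phi$ at which both best responses are unique. Perturb all true positions slightly, and minimize the new potential over a small product neighborhood of the mirror image. A player who leaves this neighborhood pays a cost bounded away from zero, so the minimizer is an NE. Thus the uniqueness asserted in [3, Prop. 1] does not extend from global minimizers to all equilibria.

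We use the following published results.

**(F1)** Given a graph on $\{1,\dots,n\}$ with positive integer weights $w_{ij}$, put $h_i(s)=\sum_jw_{ij}s_j$. A vector $s\in\{\pm1\}^n$ is a *locally optimal cut* if $s_ih_i(s)\le0$ for all $i$. Finding one is PLS-complete [11].

**(F2)** Finding a δ-stationary point of a fixed-degree rational polynomial on a box is in CLS [13]. It is CLS-hard for quadratics on $[0,1]^n$ [14].

**(F3)** In randomized polynomial time, a satisfiable circuit with $n$ inputs can be turned into one that accepts a subset of its accepted inputs, and exactly one input with probability $\Omega(1/n)$ [21].

Both constructions below depend on a small parameter $\nu$. The notation $O(\cdot)$ hides factors that are independent of $\nu$ and at most $2^{\mathrm{poly}}$, where poly is a fixed polynomial in the size of the problem being reduced. We take $\nu=2^{-\mathrm{poly}}$ for a larger polynomial. Every error $O(\nu^{1/3})$ then lies below the $\nu$-independent thresholds used in the proofs, and all data have polynomially many bits.

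## III. Combinatorial reformulation

The first tool encodes a circuit by a ruler whose links fold forward or backward, as in [4], [5]. At an equilibrium a link may also collapse to length zero, so the encoding must tolerate zeros.

*Lemma 1:* From a Boolean circuit one can construct, in polynomial time, numbers $\theta_0,\theta_1,\dots,\theta_m$ with $m\ge2$, and a number $\gamma\ge2^{-\mathrm{poly}}$, with the following properties.

(a) $\theta_k\ge1/(400m)$ for $k\ge1$, and $\sum_{k=0}^m|\theta_k|\le1/50$.

(b) If the circuit accepts some input, then $\sum_{k\ge1}\sigma_k\theta_k=\theta_0$ for some $\sigma\in\{\pm1\}^m$. If the accepted input is unique, so is $\sigma$.

(c) Any $\sigma\in\{0,\pm1\}^m$ with $|\sum_{k\ge1}\sigma_k\theta_k-\theta_0|<\gamma$ yields an accepted input in polynomial time.

One may require either all $\theta_k$, or all $\cos\theta_k$ and $\sin\theta_k$, to be rationals of polynomial length.

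**Proof.** Write the circuit with NAND gates, at least one. A gate with inputs $u,v$ and output $w$ is described by $u+v+2w-w'=2$, where the slack bit $w'$ is uniquely determined. Together with the equation setting the output to one, this gives a system $Bz=c$ whose 0/1 solutions correspond bijectively to accepted inputs.

We apply a lifting step in the manner of [17]. For all indices $i,p$ and rows $l$, add variables $z_{ip},z_{ip}'$ and equations

$$z_{ip}+z_{ip}'=z_p,\qquad \sum\nolimits_iB_{li}z_{ip}=c_lz_p.$$

A 0/1 solution extends by $z_{ip}=z_iz_p$. If $Bz=c$ has a unique 0/1 solution, so does the lifted system. Now take a lifted solution with entries in $\{0,\frac12,1\}$. Either $z$ is integral, or some $z_p=\frac12$. In the second case $(2z_{ip})_i$ is a 0/1 solution of $Bz=c$.

Next, give each variable a complement, with the equation that the two sum to one. Insert the sum of these equations as the first row. Writing each of the $m$ variables as $(1+\sigma_k)/2$ gives an integer system $A\sigma=b$ with $r$ rows. The first row of $A$ is all ones, and $\sum_k|A_{lk}|+|b_l|\le m$ in every row.

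Put $K=100m$, and take either $\gamma_l=K^{-l}$ or $\gamma_l=2\arctan(K^{-l}/2)$. Both lie in $[K^{-l}/2,K^{-l}]$, and the latter has rational sine and cosine. Define

$$\theta_k=\sum\nolimits_lA_{lk}\gamma_l,\qquad\theta_0=\sum\nolimits_lb_l\gamma_l,\qquad\gamma=K^{-r}/4.$$

The required rationals have polynomial length. If an integer vector $u$ has entries bounded by $m$ and its first nonzero entry is $u_l$, then $\sum_ju_j\gamma_j$ has the sign of $u_l$ and magnitude at least $K^{-l}/4$. Apply this to the columns of $A$ and to $A\sigma-b$. It gives the lower bound in (a), and shows that the inequality in (c) forces $A\sigma=b$. Finally, $\sum_k|\theta_k|\le m/(K-1)\le1/50$. □

The second tool adapts local search to planar geometry, which will supply only bipartite interactions of a special product form.

*Lemma 2:* From an instance of (F1) one can construct, in polynomial time, a rational $\kappa>0$ and a bipartite graph with rational couplings $C_{vq}=C_{qv}$ on its edges. Its left side contains $1,\dots,n$, and the following hold.

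(a) Every right node $q$ has degree two or three. There are rational node labels $\mu\in[1,n]$ and rationals $\alpha_q$ such that $C_{vq}=\alpha_q(\mu_v-\mu_q)$ on every edge.

(b) If signs $s_v\in\{\pm1\}$ satisfy

$$s_v\sum\nolimits_{v'}C_{vv'}s_{v'}>-\kappa^2\quad\text{at every node }v, \tag{2}$$

then $(s_1,\dots,s_n)$ is a locally optimal cut.

**Proof.** Delete isolated vertices. With $E$ the edge set, replace the $t$th weight $w$ by $2^{|E|}w+2^{t-1}$. This creates no new locally optimal cut and ensures $|h_i(s)|\ge1$ for all $i$ and $s$. Let $W$ be the total weight and $\kappa=1/(8W^2)$.

For each edge $e=\{i,j\}$ with $i<j$, add a left node $d_e$ and the following right nodes:

- a node $c_e$, with couplings $w_{ij},-w_{ij},\kappa^2$ to $i,j,d_e$;
- for each neighbor $k$ of $i$, a node $f_{ek}$, with couplings $2\kappa w_{ik},-\kappa w_{ik}$ to $k,d_e$.

For (a), take

$$\mu_i=i,\quad \mu_{c_e}=\frac{i+j}2,\quad \alpha_{c_e}=\frac{2w_{ij}}{i-j},\quad \mu_{d_e}=\mu_{c_e}+\frac{\kappa^2}{\alpha_{c_e}}.$$

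Since $0<|\kappa^2/\alpha_{c_e}|<1/2$, the label $\mu_{d_e}$ is not an integer. We may therefore take $\mu_{f_{ek}}=(k+2\mu_{d_e})/3$ and $\alpha_{f_{ek}}=3\kappa w_{ik}/(k-\mu_{d_e})$.

For (b), note that (2) makes $s_v$ equal to the sign of its sum whenever that sum has magnitude at least $\kappa^2$. This gives, in turn,

$$s_{f_{ek}}=s_k,\qquad s_{d_e}=-\operatorname{sgn}h_i,\qquad s_{c_e}=\begin{cases}s_i,&s_i\ne s_j,\\-\operatorname{sgn}h_i,&s_i=s_j.\end{cases}$$

Suppose that $i$ is the least vertex with $s_ih_i>0$, and let $e=\{i,j\}$ be any edge at $i$. If $j>i$, both cases give $s_{c_e}=-s_j$. If $j<i$, then $-\operatorname{sgn}h_j=s_j$ by minimality, so both cases give $s_{c_e}=s_j$. Either way, $c_e$ contributes $-w_{ij}s_j$ to the sum at $i$. The $f$-nodes contribute at most $2\kappa W^2=1/4$ in magnitude. The left side of (2) at $i$ is thus at most $-s_ih_i+1/4\le-3/4$, a contradiction. □

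## IV. Stress-based network design

Fix an instance of (F1). Apply Lemma 1, with rational sines and cosines, to the circuit that accepts its locally optimal cuts. This circuit is satisfiable, since it accepts a maximum cut.

Take the graph of Lemma 2. Attach to each right node $q$ a new left node $\hat q$ with coupling zero, and choose its label so that

$$\sum\nolimits_{v\sim q}(\mu_v-\mu_q)=0. \tag{3}$$

All labels then have magnitude at most $4n$. We call the resulting graph the *core*. Let $N$ be the number of core nodes plus $m+1$, and set

$$M=10^{11}N,\qquad\tau=\nu^{16},\qquad R=\tau^{-2},\qquad\varepsilon=\tau^2.$$

For every core node put $\lambda_v=1/M+\mu_v/M^2$. Put $k_q=0$ for right nodes, and for left nodes put

$$k_v=\frac{1-\lambda_v+\sum_{q\sim v}(\lambda_q-\lambda_v)}{\lambda_v}\in[0.9M,1.1M]. \tag{4}$$

Choose a rational $\beta_v\in[0,1]$ such that $\lfloor k_v\rfloor+(1-\beta_v)^2/(1+\beta_v^2)$ is within $\tau$ of $k_v$. Write $z^\perp$ for the rotation of $z$ by a right angle.

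---

**Construction 1**

1. *Hub.* A sensor $g$ has true position $z_g=(0,1)$. It is adjacent to the four anchors $z_g\pm(R,0)$ and $z_g\pm(0,1/\nu)$.

2. *Core sensors.* Each core node is a sensor, and each core edge is measured. Every left node is also adjacent to $g$. With $\zeta=\tau\alpha_q/2$, the true positions are
$$z_q=\frac{(2\zeta,\,1-\zeta^2)}{1+\zeta^2},\qquad z_{\hat q}=\frac{(1-\zeta^2,\,-2\zeta)}{1+\zeta^2},$$
and $z_v=(1,0)$ for all other left nodes.

3. *Core anchors.* A right node $q$ has three anchors at $Rz_q^\perp$. A left node $v$ has one anchor at $Rz_v^\perp$, one at $\beta_vRz_v^\perp$, and $\lfloor k_v\rfloor$ at the origin. All distances so far are computed from the true positions.

4. *Ruler.* Let $o=(0,5)$, and let $p_0=o+(\cos\theta_0,-\sin\theta_0)$ be an anchor. Each of the sensors $p_1,\dots,p_m$, called *joints*, measures distance one to $M$ anchors at $o$. The *link* $p_{k-1}p_k$ has squared length $2-2\cos\theta_k$. The *closing edge* $p_mg$ has squared length $17$.

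---

The construction takes polynomial time and is noise-free. To see this, take $\sigma$ from Lemma 1(b), and place $p_k$ on the unit circle about $o$ at angle $-\theta_0+\sum_{l\le k}\sigma_l\theta_l$. Then $p_m=(1,5)$, and all residuals vanish. The distances are written down without knowing $\sigma$.

The network works as follows. The distant anchors hold the left and right sensors near two almost perpendicular lines, an arrangement familiar from Dixon's mechanism [18]. Each core sensor can then jump from $z_v$ to $-z_v$ at almost no cost. A wrongly folded ruler pushes the hub and creates residuals proportional to $\mu_v-\mu_q$ on the core edges. As in the stress energy of [19], these residuals act as weights. Multiplied by the tilts $\tau\alpha_q$, they reproduce the couplings $C_{vq}$.

## V. Equilibrium analysis

*Theorem 1:* Consider noise-free instances of game (1) in which every $\Omega_i$ is the unit square.

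(a) Computing an ε-NE, with $\varepsilon>0$ given in binary, is PLS-complete.

(b) For an absolute constant $c>0$, it is PLS-hard to compute a profile $\boldsymbol x$ such that $\max_i\|x_i-x_i^\diamond\|\le c/N$ for some exact NE $\boldsymbol x^\diamond$.

Both hardness statements also hold when every $\Omega_i=\mathbb R^2$.

**Proof.** For membership in PLS, use a rational grid so fine that rounding one action changes a payoff by at most $\varepsilon/4$. A quartic in two variables can be minimized over a square to accuracy $\varepsilon/4$ in polynomial time [20]. Let the neighbors of a grid profile be the $N$ rounded approximate best responses. A profile with no neighbor of smaller potential is an ε-NE.

For hardness, a similarity lets us replace the unit square by $[-40,40]^2$. Let $\boldsymbol x$ be an ε-NE of Construction 1, on this square or on $\mathbb R^2$. We extract a locally optimal cut from it.

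(i) We first bound all positions. A sensor that moves to its true position, which has norm at most $6$, satisfies all its anchor edges. Let $D$ be the largest norm of a left sensor or a joint.

The sensor neighbors of the hub or of a right sensor have norm at most $D$. After moving to its true position, such a player would pay at most $(D+6)^4$ per sensor neighbor. Hence one of its current sensor edges has squared residual at most $(D+6)^4+1$, and its own norm is at most $3(D+6)$.

If $D\ge7$, the same deviation by a sensor attaining $D$ gives

$$\tfrac M2\big((D-5)^2-1\big)^2\le N\big(4(D+6)\big)^4+1.$$

This contradicts the choice of $M$. So $D<7$, and all sensors have norm below $39$. In particular, every payoff is $O(1)$. For the joints, $\rho_k=\|p_k-o\|$ satisfies $M(\rho_k^2-1)^2\le2\cdot45^4+1$, and hence $|\rho_k-1|\le0.01$.

Write $g=z_g+u$. The anchor cost of the hub is

$$4\|u\|^4+8R^2u_1^2+8\nu^{-2}u_2^2. \tag{5}$$

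Thus $u_1=O(1/R)$, $u_2=O(\nu)$, and $t:=\|g\|^2-1=O(\nu)$.

(ii) We next compute the residuals in the core. Write

$$x_v=y_vz_v+\xi_vz_v^\perp,\qquad\eta_v=\|x_v\|^2-1.$$

An anchor at $bz_v^\perp$ has residual $\eta_v-2b\xi_v$. Taking $b=R$ shows $\xi_v=O(1/R)$. A core edge therefore has residual

$$r_{vq}=\eta_v+\eta_q+2(1-y_vy_q)\,z_v^Tz_q+O(1/R), \tag{6}$$

where $z_v^Tz_q=O(\tau)$. The edge from a left sensor $v$ to the hub has residual $\eta_v+t+O(\tau)$.

For fixed $\eta_v$, minimizing the anchor cost over $\xi_v\in\mathbb R$ gives $(k_v+O(\tau))\eta_v^2$, attained at some $\xi_v=O(1/R)$. This is immediate for right nodes. For left nodes it follows from

$$\min_\xi\big[(\eta-2R\xi)^2+(\eta-2\beta R\xi)^2\big]=\frac{(1-\beta)^2}{1+\beta^2}\,\eta^2.$$

Consider the quadratic

$$Q(\eta)=\sum_{v\text{ left}}\big[k_v\eta_v^2+(\eta_v+t)^2\big]+\sum_{v\sim q}(\eta_v+\eta_q)^2.$$

Every right node has a left neighbor, so $Q$ is strongly convex with modulus $1/O(1)$. By (3) and (4), its minimizer is $\bar\eta_v=-t\lambda_v$ on the left and $\bar\eta_q=t\lambda_q$ on the right.

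The current payoff of a core sensor $v$ is at least the sum of the terms of $Q$ containing $\eta_v$, minus $O(\tau)$. Let this sensor deviate to

$$\eta_v'=\eta_v+\sqrt\tau\,(\bar\eta_v-\eta_v),$$

with the minimizing value of $\xi_v$. Such a position exists because $1+\eta_v'\ge\sqrt\tau/2\ge\xi_v^2$, and it lies in $\Omega_v$. Its payoff equals the corresponding terms of $Q$ up to $O(\tau)$. The equilibrium inequality gives

$$\partial_vQ(\eta)\,(\eta_v-\bar\eta_v)\le O(\sqrt\tau).$$

Summing over $v$ and using strong convexity yields

$$\eta=\bar\eta+O(\tau^{1/4})=\bar\eta+O(\nu^4). \tag{7}$$

In particular, $y_v=s_v+O(\nu)$ for some signs $s_v$.

(iii) Suppose that $|t|>\nu^3$. Let a core sensor $v$, other than a node $\hat q$, replace $y_v$ by $-y_v$. Its anchor cost does not change. The cost of its hub edge, if any, changes by $O(1/R)$. By (6), its payoff changes by

$$8\sum\nolimits_{v'\sim v}(\eta_v+\eta_{v'})\,y_vy_{v'}\,z_v^Tz_{v'}+O(\tau^2). \tag{8}$$

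An edge $\hat qq$ contributes nothing to this sum, since $z_{\hat q}^Tz_q=0$. On any other edge, with left end $v$ and right end $q$, we have $z_v^Tz_q=\tau\alpha_q+O(\tau^2)$ and, by (7),

$$\eta_v+\eta_q=-tM^{-2}\big(\mu_v-\mu_q+O(\nu)\big).$$

By Lemma 2(a), expression (8) equals

$$-8t\tau M^{-2}\Big(s_v\sum\nolimits_{v'}C_{vv'}s_{v'}+O(\nu)\Big).$$

It is at least $-\varepsilon$, and $\varepsilon/(|t|\tau)\le\nu^{13}$. After multiplying all right signs by $-\operatorname{sgn}t$, we obtain (2). By Lemma 2(b), $(s_1,\dots,s_n)$ is a locally optimal cut.

(iv) Suppose instead that $|t|\le\nu^3$. We use vertical moves of the hub, and radial and angular moves of the joints about $o$. Along these moves, the second and third derivatives of the payoff are $O(\nu^{-2})$. Deviations of size $\pm\nu^3$ and Taylor's formula show that first derivatives are $O(\nu)$ and second derivatives are at least $-O(\nu)$.

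Now $u_2=O(\nu^3)$, so the vertical derivative of (5) is $O(\nu)$. By (7), the edges from the hub to the core have residuals $O(\nu^3)$. The closing edge has vertical extent greater than $2$. Its residual must therefore be $O(\nu)$.

Let $\Delta_k\in(-\pi,\pi]$ be the angle from $p_{k-1}$ to $p_k$ about $o$, and put $\rho_0=1$. Link $k$ has residual

$$r_k=(\rho_k-\rho_{k-1})^2+2\rho_k\rho_{k-1}(1-\cos\Delta_k)-2(1-\cos\theta_k).$$

The angular derivatives at $p_k,\dots,p_m$ telescope when summed. This gives

$$r_k\sin\Delta_k=O(\nu). \tag{9}$$

If $|\Delta_k|\ge0.1$, then $r_k>0.009$. So each link is either *short*, with $|\Delta_k|<0.1$, or *antipodal*, with $|\Delta_k|=\pi-O(\nu)$.

The second derivative of $r_k^2$ in the angle of either endpoint is

$$8\rho_k^2\rho_{k-1}^2\sin^2\Delta_k+4r_k\rho_k\rho_{k-1}\cos\Delta_k.$$

It is below $1$ for a short link and below $-10$ for an antipodal link. Every link has an endpoint among $p_1,\dots,p_{m-1}$. An antipodal link would give that joint an angular second derivative below $-9$, which is impossible.

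All links are therefore short. Hence $|r_k|\le0.02$, and (9) gives $r_k(1-\cos\Delta_k)=O(\nu)$. The radial derivative at $p_k$ now gives

$$M\rho_k(\rho_k^2-1)+r_k(\rho_k-\rho_{k-1})+r_{k+1}(\rho_k-\rho_{k+1})=O(\nu),$$

with the last term absent for $k=m$. Taking $k$ with the largest $|\rho_k-1|$ shows that all $\rho_k=1+O(\nu)$. Then (9) becomes

$$\sin\frac{\Delta_k+\theta_k}2\,\sin\frac{\Delta_k-\theta_k}2\,\sin\Delta_k=O(\nu).$$

Consequently,

$$\Delta_k=\sigma_k\theta_k+O(\nu^{1/3})\quad\text{for some }\sigma_k\in\{0,\pm1\}. \tag{10}$$

The closing edge has residual $8\sin(\sum_k\Delta_k-\theta_0)+O(\nu)$, and we have shown that this is $O(\nu)$. With Lemma 1(a), it follows that $|\sum_k\sigma_k\theta_k-\theta_0|=O(\nu^{1/3})<\gamma$. Lemma 1(c) yields a locally optimal cut.

(v) It remains to decode the profile. Form one candidate from the signs of the first coordinates of $x_1,\dots,x_n$. Form another by rounding each $\Delta_k/\theta_k$ to $\{0,\pm1\}$ and applying Lemma 1(c). Test both. By (iii) and (iv), one is a locally optimal cut, which proves (a).

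Those first coordinates are $\pm1+O(\nu)$, and $\theta_k\ge1/(400N)$. The successful candidate is therefore unchanged if every sensor moves by at most $c/N$, for a small absolute $c$. This proves (b). □

Neither unique localizability nor the rigidity assumption of [3] removes the difficulty.

*Corollary 1:* Suppose that a polynomial-time algorithm computes an ε-NE for every noise-free instance on the unit square in which $\Phi$ has exactly one zero and the graph, with all anchors mutually adjacent, is generically globally rigid. Then every problem in PLS can be solved in expected polynomial time.

**Proof.** Apply (F3) to the circuit before Lemma 1, and suppose that exactly one input survives. In Construction 1, every core sensor has three coincident anchors. Shift two of them by $\varepsilon/R^2$ along different coordinate axes, and recompute their distances from $z_v$. On the square, each payoff changes by $O(\varepsilon/R)\le\varepsilon/4$. An $\varepsilon/2$-NE of the new game is thus an ε-NE of the old one.

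The hub and every core sensor now have three non-collinear anchors, which fix their positions at any zero of $\Phi$. The joints must then satisfy $\Delta_k=\pm\theta_k$ and $\sum_k\Delta_k=\theta_0$, so Lemma 1(b) fixes them too. Every sensor is adjacent to at least three anchors. The graph is therefore a trilateration graph, and hence generically globally rigid [5].

Run the algorithm for its polynomial time bound, decode as in (v), and repeat until the cut passes the test. The expected number of trials is at most linear in $n$. □

*Remark 2:* Theorem 1 also applies to the generalized equilibria of [1], because coupling constraints can be chosen to hold on all of $\boldsymbol\Omega$. It is consistent with the conditional certificate in [1, Thm. 1], and shows that no polynomial-time procedure always produces a certified point unless PLS = FP.

Part (a) needs $\varepsilon$ in binary, since best responses reach an ε-NE after at most $\Phi(\boldsymbol x(0))/\varepsilon$ improvements. Part (b) needs no such precision. Unless PLS = FP, it excludes any method with polynomial-time iterations whose distance to the equilibria after $k$ iterations is always at most $\mathrm{poly}(\text{input size})\,k^{-a}$ for a fixed $a>0$.

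## VI. Stationary-point analysis

Gradient-based dynamics aim at weaker solutions than a global NE. With individual local constraints, these are hard to compute as well.

*Theorem 2:* Consider noise-free instances of game (1) in which each $\Omega_i$ is its own rectangle, with $\varepsilon>0$ given in binary. Computing an ε-stationary point is CLS-complete. Computing an ε-second-order point is PLS-hard.

**Proof.** Membership in CLS follows from (F2).

(i) Let $F$ be a nonconstant rational quadratic on $[0,1]^n$, and let $\delta>0$. Call $y$ a *solution* if it is δ-stationary for $F$. In the second-order case, also require $\partial_j^2F\ge-\delta$ whenever $0<y_j<1$.

The first problem is CLS-hard by (F2). For the second, take $\delta=1/4$ and

$$F(y)=-\sum_{\{i,j\}\in E}w_{ij}(y_i+y_j-2y_iy_j)+\frac14\sum_iy_i(1-y_i).$$

Since $\partial_j^2F=-1/2$, a solution is a vertex of the cube. Stationarity bounds the integer gain in cut weight from each flip by $1/2$. Thus the second problem is PLS-hard by (F1).

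In both cases, rounding a global minimizer to a sufficiently fine dyadic grid gives a solution with polynomially many bits. Apply Lemma 1, with rational $\theta_k$, to the circuit that accepts the solutions on this grid.

Put $G(y,y')=F(y)-F(y')$. A solution for either $G$ or $-G$ contains a solution for $F$. Rename all variables $y_j$, and add two constants $y_\bot=0$ and $y_\top=1$. By polarization,

$$G=\text{const}+\sum\nolimits_{e=1}^b\omega_e\,(y_{i(e)}-y_{j(e)})^2$$

with nonzero rationals $\omega_e$. Set $S=\nu^{-2}$, $L=\nu^{-3}$, $H=\nu^{-10}$, and $\varepsilon=1$.

---

**Construction 2**

1. *Path.* Take a path $p_0,\dots,p_T$ with $T=2b+1+m$. Its first $2b+1$ links are *straight*, with signed lengths $\ell_{2e}=L/\omega_e$ and $\ell_k=L/\nu$ for odd $k$. Its last $m$ links are *folding*, with lengths $\ell_{2b+1+k}=S\theta_k$.

2. *Rectangles.* Let $\zeta_k$ be the sum of the signed lengths of the straight links among the first $k$ links. The ends $p_0=(0,0)$ and $p_T=(\zeta_T+S\theta_0,0)$ are anchors. Every other $p_k$ is a sensor in $[\zeta_k-S,\zeta_k+S]\times[-1,2]$.

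3. *Ties.* Each variable has a sensor $g_j\in[0,1]\times[H,H+1]$, whose height we write as $H+y_j$. The constants have anchors $g_\bot=(0,H)$ and $g_\top=(0,H+1)$. Add the edges $p_{2e-1}g_{i(e)}$ and $p_{2e}g_{j(e)}$, called *ties*.

4. *Distances.* Use the following configuration, with $\sigma$ from Lemma 1(b). Each sensor $g_j$ is at $(0,H)$. Each tied path node lies $H$ lower than its partner, and the other path nodes have height zero. Straight links have horizontal extent $\ell_k$, and the $k$th folding link has extent $\sigma_kS\theta_k$.

---

The distances do not depend on $\sigma$. The instance is therefore noise-free and computable in polynomial time. Consider any 1-stationary point.

(ii) Let link $k$ have horizontal extent $\Delta_k$, vertical extent $h_k$, and residual

$$r_k=\Delta_k^2-\ell_k^2+O(1)=O(\nu^{-6}).$$

If a node at height $v$ is tied to $g_j$, the tie has residual $r'=2H(y_j-v)+O(\nu^{-6})$. The vertical derivative at this node is $-4r'(H+y_j-v)+O(\nu^{-6})$. This rules out $v=-1$ and $v=2$, and then gives

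$$r'=O(\nu^4),\qquad v=y_j+O(\nu^4). \tag{11}$$

A tie has horizontal extent $O(\nu^{-4})$. With $f_k=r_k\Delta_k$, the horizontal derivative at $p_k$ is therefore $4(f_k-f_{k+1})+O(1)$.

Let $u_k$ be the abscissa of $p_k$ minus $\zeta_k$, and put $d_k=u_k-u_{k-1}$. Then

$$f_k=\begin{cases}2\ell_k^2d_k(1+O(\nu))+O(|\ell_k|),&\text{link }k\text{ straight},\\ d_k(d_k^2-\ell_k^2)+O(S),&\text{link }k\text{ folding}.\end{cases} \tag{12}$$

We claim that $|u_k|<S$ for all $k$. Suppose that $u_k=S$. Let $a<k<a'$ be the nearest indices that are ends of the path or have $u=-S$. Stationarity gives $f_{l+1}\ge f_l-O(1)$ for $a<l<a'$.

We have $u_a,u_{a'}\le S/50$, and the folding lengths sum to at most $S/50$. So some link $l$ between $a$ and $k$ has $d_l\ge S/(2T)$ if it is straight, or $d_l\ge\ell_l+S/(2T)$ if it is folding. By (12), $f_l\ge S^3/O(1)$. Likewise, a link between $k$ and $a'$ has $f_l\le-S^3/O(1)$. This contradicts the preceding inequalities. The case $u_k=-S$ is symmetric.

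It follows that $f_k=f+O(1)$ for one number $f$ and all $k$.

(iii) Suppose that $|f|\le\nu S^3$. By (12), straight links have $d_k/S=O(\nu)$. The $k$th folding link has $d_{2b+1+k}/S=\sigma_k\theta_k+O(\nu^{1/3})$ for some $\sigma_k\in\{0,\pm1\}$. Since $\sum_kd_k=S\theta_0$, Lemma 1(c) yields a solution.

(iv) Suppose that $|f|>\nu S^3$, so that $|f|/L>\nu^{-2}$. On straight links,

$$r_k=f_k/\Delta_k=(f/\ell_k)(1+O(\nu)).$$

Thus $r_{2e}=(f/L)(\omega_e+O(\nu))$, while odd straight links have residual $(f/L)\,O(\nu)$.

Raise $g_j$ and all nodes tied to it at unit speed. Ties and folding links are unchanged, and each $h_k$ changes at a rate $\dot h_k\in\{0,\pm1\}$. By (11), the first two derivatives of $\Phi$ along this motion are

$$\sum\nolimits_k4r_kh_k\dot h_k=\frac{2f}L\big(\partial_jG(y)+O(\nu)\big),$$

$$\sum\nolimits_k(4r_k+8h_k^2)\,\dot h_k^2=\frac{2f}L\big(\partial_j^2G+O(\nu)\big).$$

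The tied nodes are strictly between their vertical bounds. Hence the first derivative is at most $O(1)$ unless $y_j=0$, and at least $-O(1)$ unless $y_j=1$. At a 1-second-order point, the second derivative is at least $-O(1)$ whenever $0<y_j<1$. Dividing by $2|f|/L$ shows that $y$ is a solution for $\operatorname{sgn}(f)\,G$, and so contains one for $F$. □

## VII. Conclusion

Computing a global ε-NE of the planar localization game is as hard as general local search, even with exact distances. With individual rectangles, computing an ε-stationary point is as hard as general gradient descent. In both reductions, a configuration either folds the ruler correctly or carries a stress that encodes the same hard problem.

These are worst-case results for specially placed nodes with exponentially different edge lengths. They do not cover unit-disk graphs, generic positions, or stationary points without constraints. Those settings are natural places to look for efficient dynamics with unconditional guarantees.
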